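# Near-optimal drift exploration in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** An opponent can change its strategy in states that our best response never visits. To notice this, an agent must keep exploring, and exploration costs reward. We show that the best possible trade-off can be approximated in polynomial time in every finite stochastic game. Give each possible switch its own detection deadline. If some agent, with unlimited memory and computation, meets these deadlines, then our algorithm earns the same expected reward up to an arbitrarily small additive error. It meets all the deadlines up to a polylogarithmic factor, and its error probability is at most about twice as large. Strategies may be stochastic, the opponent may time its switch adaptively, and no reset or connectivity assumption is needed. The algorithm plans with random bonuses at every time scale, and its policy remembers $O(\log T)$ bits in a game of $T$ rounds. It also approximates Bayes-optimal exploration against an opponent that leaves a pure strategy at a random time. A polylogarithmic factor is necessary under a standard complexity assumption.

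**Keywords** Exploration · Switching strategies · Change detection · Stochastic games · Approximation algorithms

## 1 Introduction

A buyer who has learned a seller's price stops making lower offers, and so never finds out that the price has dropped. A player who has learned that the other side always defects stops cooperating, and so never finds out that it now plays Tit-for-Tat. In both cases, acting optimally removes the evidence that the model is out of date.

Hernandez-Leal, Zhan, Taylor, Sucar and Munoz de Cote [15] studied this *shadowing* effect and proposed *drift exploration* as the remedy. Their algorithm R-max# becomes optimistic again about every state-action pair that has not been updated for $\tau$ rounds. They bound the time it needs to relearn after a switch. This leaves open the design question behind their work: against a given opponent, what is the cheapest way of staying alert, and can it be computed?

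Two features make the question hard. First, a switch may be visible in many states, and one state may reveal many switches, so the agent must choose what to visit. Second, some switches are more urgent than others. A trip that checks a distant state may last much longer than the deadline of an urgent switch. The urgent switch must then be checked repeatedly during the trip, while random transitions keep changing the route. Such demands can be nested over many time scales, and the agent cannot reset the game between them.

We make two contributions.

1. We give a polynomial-time algorithm, *multi-scale drift exploration* (MSDE), that competes with every history-dependent agent on every instance. It loses at most $\varepsilon$ in total expected reward. It stretches each of $k$ arbitrary deadlines by a factor $O(\log^2T\,\log|S|\,\log^2(kT/\varepsilon))$, where $S$ is the state space (Theorem 1). The guarantee extends to new strategies that were not listed in advance (Corollary 1).
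2. We consider an opponent that leaves a pure strategy with a fixed probability in each round. MSDE approximates the Bayes-optimal sum of exploration and delay losses within $O(\log^3T\,\log|S|)$, for any number of possible new strategies (Theorem 2).

Section 2 reviews earlier work and Sect. 3 sets up the problem. Section 4 describes MSDE and Sect. 5 proves the main theorem. Section 6 treats other opponents and gives a lower bound. Section 7 concludes.

## 2 Related work

### 2.1 Non-stationary learning and change detection

Dynamic regret bounds [10, 23] describe the worst case over a class of MDPs. They do not compare an algorithm with the best exploration scheme for the MDP at hand. Hidden-mode MDPs [4] do define that scheme, but as the solution of a POMDP.

Banerjee, Liu and How [2] and Dahlin, Bose and Veeravalli [6] combine the control of an MDP with quickest change detection [18, 20]. They are the closest works in their aim. We know of no earlier polynomial-time method whose trade-off between reward and delay is within polylogarithmic factors of the optimum in every MDP.

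### 2.2 Patrolling and coverage

Exact optimization is intractable in closely related models. Optimal cover times of controlled walks on directed graphs [14] and cyclic routing with individual deadlines [16] both lead to PSPACE-complete problems. Approximations are known for weighted patrolling of single vertices in an undirected graph [1], and for restless bandit problems in which any arm can be inspected at any time [12].

The closest algorithmic results concern submodular objectives. Chekuri and Pál [3] gave a quasi-polynomial-time logarithmic approximation for submodular orienteering. In deterministic directed graphs this has recently been achieved in polynomial time, also with time windows [11]. For submodular MDPs [21] with horizon $T$, Rohwedder and Zenklusen [22] obtain a logarithmic ratio in quasi-polynomial time and $O(T^{c})$, for any fixed $c>0$, in polynomial time.

These results collect a fraction of a one-off reward. Applied to the whole game, they may leave most deadlines unmet. Applied to one short window at a time, they do not coordinate the trips that span many windows. Our problem requires all windows at all time scales to be served, with no loss of reward.

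### 2.3 Sources of the techniques

Randomized value functions [19] and noise with many time scales [8] are established exploration devices. Our bonus uses the projection-and-bucket construction of locality-sensitive hashing [7].

The analysis bounds a quadratic energy, in the spirit of the Dirichlet principle for non-reversible chains [9]. It chains along dyadic intervals, as in the Rademacher–Menshov inequality and the recursion of [3]. The statistical steps use standard Hellinger-process arguments [17], and the last step uses online gradient ascent [24].

## 3 Background

### 3.1 Switches and monitors

The agent and the opponent play for $T\ge2$ rounds, numbered from $0$. The state space $S$ is finite, $|S|\ge 2$, and the initial state is given. In state $s_t$ the players choose $a_t\in\mathcal A$ and $b_t\in\mathcal B$ simultaneously, from finite sets. Both actions are observed. The triple $(s_t,a_t,b_t)$ determines the agent's reward in $[0,1]$ and the distribution of $s_{t+1}$. A repeated game against a bounded-memory opponent is the case where the state records the recent actions.

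The opponent starts with a stationary strategy $\sigma_0(b\mid s)$ and may switch to one of $\sigma_1,\dots,\sigma_k$. We write $\mathbb P_0$ and $\mathbb E_0$ for play without a switch. A *switching rule* is a stopping time $\nu$ and an index $J$, both determined by the history up to $s_\nu$. The opponent uses $\sigma_J$ from round $\nu$ on.

**Definition 1** A *monitor* is a randomized, history-dependent rule for choosing actions and for raising an alarm at the end of a round. Play continues after an alarm. The *reward* $R$ of the monitor is its expected total reward under $\mathbb P_0$.

Given positive integer deadlines $d=(d_1,\dots,d_k)$, a switch is *missed* if $\nu+d_J\le T$ and there is no alarm in rounds $0,\dots,\nu+d_J-1$. The *error* of the monitor is
$$\operatorname{err}_d=\mathbb P_0(\text{alarm})+\sup_{\nu,J}\mathbb P_{\nu,J}(\text{the switch is missed}).$$

We measure the evidence that state $s$ offers about switch $j$ by the squared Hellinger distance
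$$q_j(s)=1-\sum_b\sqrt{\sigma_0(b\mid s)\,\sigma_j(b\mid s)}.$$
For example, let $\sigma_0$ always defect and let $\sigma_1$ be Tit-for-Tat. Then $q_1(s)$ is $1$ if the agent has just cooperated and $0$ if it has just defected.

### 3.2 Exposure problems

MSDE works on the following abstraction.

**Definition 2** An *exposure problem* is an MDP with $n$ states, an initial state, horizon $\bar T=2^L$, transition kernels $P_t$ and real costs $c_t(s,a)$, together with numbers $q_{t,j}(s)\in[0,1]$ for $j\le k$. Given a trajectory, let $Z_{t,j}$ be independent Bernoulli variables with means $q_{t,j}(s_t)$. Switch $j$ is *exposed* in round $t$ if $Z_{t,j}=1$.

The variables $Z_{t,j}$ appear only in the analysis, and no policy sees them. A policy may use any other side information, provided that $s_{t+1}$ has law $P_t(\cdot\mid s_t,a_t)$ given the past and $a_t$.

## 4 Multi-scale drift exploration

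R-max# looks backward and asks how long ago a state was checked. MSDE looks forward and asks how long its own plan will take to expose each switch. The answer depends only on later decisions, so it can be computed by backward induction.

### 4.1 Urgency

MSDE attaches to each state a value $V$ and an *urgency vector* $H$ in a box $\prod_j[0,M_j]$. Going backward in time, exposure shrinks coordinate $j$, and a *growth map* increases it. Growth maps are functions $\Gamma_{t,j}:[0,M_j]\to[0,M_j]$ with $\Gamma_{t,j}(x)\ge x$. The planner is charged for the increase in $\|H\|^2$ that they cause. All norms are Euclidean.

Let $\Delta=\|(M_1,\dots,M_k)\|$ and fix a resolution $0<r_0\le\Delta$. The growth maps, the $M_j$ and $r_0$ will be chosen separately for each application. Put
$$\kappa=\frac1{36(L+1)},\qquad K=1+\Big\lfloor\log_2\frac\Delta{r_0}\Big\rfloor,\qquad \rho=\lceil2\ln(32n)\rceil,$$
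$$Q=2^{16}K\rho,\qquad \beta=\frac{\kappa}{4Q(3L+4)}. \tag{1}$$

### 4.2 Random bonuses

We would like to reward the planner for ending a block of rounds with an urgency vector far from the one it started with. This reward depends on the starting state. Planning separately for each starting state, at every time scale, would take time $n^{\Theta(L)}$. MSDE uses one random bonus for all starting states instead.

Let $X(v)$ be the urgency vector of state $v$ at the end of the block. Draw, independently and uniformly,
$$\delta\in\{2^ir_0/4:0\le i<K\},\qquad \xi\in\{-1,1\}^k,\qquad \zeta\in\{0,\dots,33\}.$$
The *bonus* is
$$\varphi(v)=\frac{\delta^2}{\rho}\,\mathbf 1\Big\{\big\lfloor\langle\xi,X(v)\rangle/\delta\big\rfloor\equiv\zeta\pmod{34}\Big\}. \tag{2}$$
A vector $m$ is *safe* if $\varphi(v)\le\|m-X(v)\|^2$ for every state $v$.

### 4.3 The algorithm

A *block* is a dyadic interval of rounds. Both procedures below receive a block $I$, terminal values $\psi(\cdot)$ and terminal urgencies $X(\cdot)$. They return values and urgencies for all states at the start of $I$.

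**Algorithm 1: Core$(I,\psi,X)$**

1. If $I$ has a first half $I_1$ and a second half $I_2$, compute $(V',H')=\text{Plan}(I_2,\psi,X)$ and return $\text{Plan}(I_1,V',H')$.
2. If $I=\{t\}$, then for each state $s$ choose $a(s)$ minimizing $c_t(s,a)+\sum_vP_t(v\mid s,a)\psi(v)$. Return $(V,H)$, where
$$x(s)=\sum_vP_t(v\mid s,a(s))X(v),\qquad \bar H_j(s)=(1-q_{t,j}(s))\,x_j(s),$$
$$H_j(s)=\Gamma_{t,j}(\bar H_j(s)),\qquad g(s)=\|H(s)\|^2-\|\bar H(s)\|^2,$$
$$V(s)=c_t(s,a(s))+\sum_vP_t(v\mid s,a(s))\psi(v)+g(s)-\kappa\sum_jq_{t,j}(s)H_j(s)^2 .$$

**Algorithm 2: Plan$(I,\psi,X)$**

1. Make the *reference call* $(V^0,H^0)=\text{Core}(I,\psi,X)$.
2. Draw $\varphi$ as in (2).
3. With fresh randomness, compute $(V^+,H^+)=\text{Core}(I,\psi-\kappa\varphi,X)$ and $(V^-,H^-)=\text{Core}(I,\psi,X)$.
4. For each state $u$, *select* the $+$ call if $H^0(u)$ is safe, and the $-$ call otherwise. Denote the outputs of the selected call at $u$ by $V^1(u)$ and $H^1(u)$.
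5. Return
$$H(u)=\tfrac12\big(H^0(u)+H^1(u)\big),\qquad V(u)=\tfrac12\big(V^0(u)+V^1(u)\big)-\kappa\|H^0(u)-H^1(u)\|^2 .$$

MSDE runs Plan on the whole horizon with $\psi=0$ and $X=0$. The resulting tree of calls is the *plan*.

Every call defines a policy on its block. A Plan call entered in state $u$ tosses a fair coin, and follows either its reference call or the call selected for $u$. A Core call follows its two Plan calls in temporal order, or plays $a(s)$ if its block is a single round.

Let $H_t,\bar H_t,x_t,g_t$ be the quantities of the single-round Core call used in round $t$, evaluated at $s_t$. We call $g_t\ge0$ the *charge*. Let $\mathcal F_t$ contain the plan, the history up to $s_t$, and the coins tossed before the action of round $t$. Step 5 averages urgencies exactly as the coin does, so
$$x_t=\mathbb E[H_{t+1}\mid\mathcal F_t],\qquad\text{where } H_{\bar T}=0. \tag{3}$$

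### 4.4 Practical considerations

There are $O(6^L)$ calls, so a plan takes $O(\bar T^{2.59}n^2(|\mathcal A|+k))$ operations to compute. Running times count arithmetic operations, including square roots. The expectation of any additive quantity under the policy can be computed by the same recursion.

Besides the plan and the clock, the policy remembers only which of three branches it took at each of the $L+1$ levels. It does not record which states it has checked.

## 5 Near-optimality of MSDE

We make two assumptions.

1. The game and the current strategy $\sigma_0$ are known. Thus we study the phase after learning, in which drift exploration takes place.
2. The strategies $\sigma_1,\dots,\sigma_k$ are given. Section 6.1 relaxes this.

**Theorem 1** *There is a randomized algorithm with the following property. It receives the game, the strategies, the deadlines $d$, and numbers $\alpha\in[0,\frac12]$ and $\varepsilon\in(0,\frac12)$. It outputs a monitor in time polynomial in $|S|,|\mathcal A|,|\mathcal B|,k,T$ and $1/\varepsilon$. If some monitor has reward $R^*$ and $\operatorname{err}_d\le\alpha$, then the output satisfies*
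$$\mathbb E[R]\ge R^*-\varepsilon,\qquad \mathbb E[\operatorname{err}_{\lambda d}]\le2\alpha+\varepsilon,$$
*where*
$$\lambda=O\big(\log^2T\cdot\log|S|\cdot\log^2(kT/\varepsilon)\big).$$
*The expectations are over the construction of the monitor, and the implied constant is absolute.*

The proof compares the value $V$ with two trajectories. Along the plan's own trajectory, urgency behaves almost like a martingale. Its squared movements at each time scale are therefore bounded by the charges, and the bonuses cannot cancel more than half of the charges (Lemmas 2 and 3).

Along the trajectory of a competing policy, a large urgency must either move or be exposed. Both events lower our upper bound on $V$ (Lemmas 1 and 4). Hence a competitor that exposes every switch often forces $V$ to be small, and this bounds the plan's cost and charges. Lemmas 5 and 6 translate between exposure and detection.

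### 5.1 Lemmas on exposure problems

**Lemma 1** *Fix $X$, a vector $m$ in the box, and a state $v$. Then*
$$\mathbb E\big[\varphi(v)\,\mathbf 1\{m\text{ is safe}\}\big]\ge\frac{\|m-X(v)\|^2-r_0^2}{Q}.$$

*Proof* Let $r=\|m-X(v)\|\le\Delta$. We may assume $r\ge r_0$. With probability $1/K$ we have $4\delta\le r<8\delta$. Condition on this.

Let $Y=\langle\xi,m-X(v)\rangle$. Then $\mathbb EY^2=r^2$ and $\mathbb EY^4\le3r^4$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge r/2)\ge3/16$, and Chebyshev's inequality gives $\mathbb P(|Y|\ge4r)\le1/16$. By Hoeffding's inequality, the statement
$$\langle\xi,m-X(v')\rangle^2\le\rho\,\|m-X(v')\|^2\quad\text{for all states }v' \tag{4}$$
fails with probability at most $2ne^{-\rho/2}\le1/16$. So with probability at least $1/16$, both (4) and $2\le|Y|/\delta<32$ hold.

In that case $\lfloor\langle\xi,m\rangle/\delta\rfloor$ and $\lfloor\langle\xi,X(v)\rangle/\delta\rfloor$ differ by at least $2$ and at most $32$. With probability $1/34$, the second integer is congruent to $\zeta$. Then the first is not congruent to $\zeta-1$, $\zeta$ or $\zeta+1$. Every $v'$ with $\varphi(v')>0$ therefore has $|\langle\xi,m-X(v')\rangle|>\delta$, and (4) shows that $m$ is safe.

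Moreover $\varphi(v)=\delta^2/\rho\ge r^2/(64\rho)$. The lemma follows from $16\cdot34\cdot64\le2^{16}$. □

Now fix the plan. For a call started in state $u$, let $C$ and $G$ be the expected total cost and charge of its policy on its block, and let $v$ be the state at the end of the block. Define the *budget* of the call by
$$B=2G+\mathbb E\|X(v)\|^2-\|H(u)\|^2 .$$

**Lemma 2** *For every call, every starting state $u$ and every $m\in[0,\infty)^k$,*
$$\mathbb E\|m-X(v)\|^2\le2\|m-H(u)\|^2+2B .$$
*In particular, $B\ge0$.*

*Proof* All terms are sums over coordinates, so we treat one coordinate and omit its index. Define
$$\chi(y)=\begin{cases}m^2/2-2y^2,&0\le y\le m/2,\\ m^2-2my,&y\ge m/2.\end{cases}$$
This function is concave and nonincreasing, and $\chi(y)+2y^2$ is nondecreasing. Direct calculation also gives
$$\tfrac12(y-m)^2\le\chi(y)+y^2\le(y-m)^2. \tag{5}$$

We claim that $\mathbb E\chi(X(v))\le\chi(H(u))+2G$. For a single-round Core call, the three properties give, in order,
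$$\mathbb E\chi(X(v))\le\chi(x)\le\chi(\bar H)\le\chi(H)+2(H^2-\bar H^2).$$
The claim passes to longer Core calls by conditioning on the middle state. It passes to Plan calls by concavity, since $H(u)$ is the average of $H^0(u)$ and $H^1(u)$.

Adding $\mathbb EX(v)^2$ to both sides of the claim gives
$$\mathbb E\big[\chi(X(v))+X(v)^2\big]\le\chi(H(u))+H(u)^2+B.$$
Now apply (5). Taking $m=H(u)$ shows that $B\ge0$. □

**Lemma 3** *For the top call and the initial state, $V\ge C+G/2$.*

*Proof* Say that a call has coefficient $\theta\ge0$ if, from every starting state $u$,
$$V(u)\ge C+\mathbb E\psi(v)+G-\theta B .$$

A single-round Core call has coefficient $\kappa$. Indeed, in each coordinate,
$$qH^2\le(H^2-\bar H^2)+qx^2\le(H^2-\bar H^2)+x^2-\bar H^2\le2(H^2-\bar H^2)+\mathbb EX(v)^2-H^2 ,$$
so $\sum_jq_{t,j}H_j^2\le B$.

A longer Core call inherits the coefficient of its two Plan calls. This is because costs, charges and budgets add in expectation over the two halves.

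Now consider a Plan call whose Core calls have coefficient $\theta$. Put $D=\|H^0(u)-H^1(u)\|^2$. Let $B^0$ and $B^1$ be the budgets of the reference call and the selected call. Then
$$B=\tfrac12(B^0+B^1)+D/4.$$
If the $+$ call is selected, then safety and Lemma 2 with $m=H^0(u)$ bound its expected bonus $\mathbb E\varphi(v)$ by $2D+2B^1$. Otherwise there is no bonus. In both cases, using $B^0,B^1\ge0$,
$$\begin{aligned}V(u)&\ge C+\mathbb E\psi(v)+G-\tfrac\theta2(B^0+B^1)-\kappa(2D+B^1)\\&\ge C+\mathbb E\psi(v)+G-(\theta+8\kappa)B .\end{aligned}$$

The top call therefore has coefficient $\kappa+8\kappa(L+1)\le1/4$. For this call $\psi=0$ and $X=0$, so $B\le2G$. □

Let $\pi^*$ be any policy of the exposure problem, with expected cost $C^*$. Run it independently of the plan. Show its states to the plan, which tosses its coins and follows calls as if it were playing, although its actions are ignored. We call this the *fictitious run*, and write $H^*_t$ and $g^*_t$ for its urgencies and charges. Note that $H_t^*$ depends on the trajectory of $\pi^*$ only up to $s_t$.

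**Lemma 4** *There are random variables $e_{t,j}\ge0$ such that:*

*(a) if $t\le t'$ and $Z_{t',j}=1$ on the trajectory of $\pi^*$, then $(H^*_{t,j})^2\le\sum_{\tau=t}^{t'}e_{\tau,j}$;*

*(b) averaging also over the construction of the plan, the top call satisfies*
$$\mathbb E[C+G/2]\le C^*+\mathbb E\Big[\sum_tg^*_t-\beta\sum_{t,j}e_{t,j}\Big]+\bar Tr_0^2 .$$

*Proof* The fictitious run visits one Plan call for each block $I$. Let $u$ and $v$ be the states of $\pi^*$ at the two ends of $I$. Using the data of the visited call, put
$$D_I=\|H^0(u)-H^1(u)\|^2,\qquad E_I=\|H^0(u)-X(v)\|^2,\qquad \Phi_I=\varphi(v)\,\mathbf 1\{H^0(u)\text{ is safe}\}.$$

*Step 1: comparison for a fixed plan.* Fix a call, and a history of $\pi^*$ that ends in state $u$ at the start of its block. We claim that, conditionally on this history,
$$V(u)\le\mathbb E\Big[\psi(v)+\sum_t\Big(c_t+g^*_t-\kappa\sum_jq_{t,j}(H^*_{t,j})^2\Big)-\kappa\sum_I\big(D_I+\tfrac12\Phi_I\big)\Big]. \tag{6}$$
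The sums range over the rounds and the visited Plan calls within the given call, including itself. The terms $c_t$ and $q_{t,j}$ are evaluated along $\pi^*$.

For a single-round Core call, (6) holds because $a(s)$ is a minimizer. For a longer Core call, apply (6) to the first half and then to the second. For a Plan call, average (6) over its two branches. The coin is independent of $\pi^*$, so the modified terminal value contributes $-\frac\kappa2\mathbb E\Phi_I$. Step 5 of Plan contributes $-\kappa D_I$. This proves (6) by induction.

*Step 2: averaging the bonuses.* The tree of calls has a fixed shape. Fix one Plan call $N$ in it. Its input $X$ and its reference output $H^0$ are computed before its triple $(\delta,\xi,\zeta)$ is drawn.

The event that $N$ is visited does not depend on this triple either. To see this, consider a Plan call above $N$. If $N$ lies in its reference branch, the coin alone decides whether that branch is taken. If $N$ lies in its $+$ or $-$ branch, the decision also uses a safety test. That test uses only the state of $\pi^*$ and data computed before $N$ began. (This is why Plan makes a separate $-$ call.)

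We may therefore apply Lemma 1 conditionally to each call. There are fewer than $2\bar T$ blocks, so
$$\mathbb E\sum_I\Phi_I\ge\frac1Q\Big(\mathbb E\sum_IE_I-2\bar Tr_0^2\Big). \tag{7}$$

*Step 3: definition of $e$.* Attach three vectors to each block $I$:

- $\mathrm{in}(I)=H(u)$, the output of the visited Plan call;
- $\mathrm{mid}(I)$, which is $H^0(u)$ or $H^1(u)$ according to the coin;
- $\mathrm{out}(I)=X(v)$.

Both $H^0(u)$ and $H^1(u)$ are at squared distance $D_I/4$ from $H(u)$. Hence
$$\|\mathrm{in}(I)-\mathrm{mid}(I)\|^2+\|\mathrm{in}(I)-\mathrm{out}(I)\|^2\le\tfrac34D_I+2E_I\le4Q\Big(D_I+\frac{E_I}{2Q}\Big). \tag{8}$$
Define
$$e_{t,j}=(3L+4)\Big(Z_{t,j}(H^*_{t,j})^2+\sum_{I\text{ starting at }t}\Big[\big(\mathrm{in}_j(I)-\mathrm{mid}_j(I)\big)^2+\big(\mathrm{in}_j(I)-\mathrm{out}_j(I)\big)^2\Big]\Big).$$
We have $\mathbb E[Z_{t,j}(H^*_{t,j})^2]=\mathbb E[q_{t,j}(H^*_{t,j})^2]$. Part (b) now follows from Lemma 3, (6) for the top call, (7), (8) and the definition of $\beta$.

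*Step 4: chaining.* Regard $\mathrm{in}(I)$–$\mathrm{mid}(I)$ and $\mathrm{in}(I)$–$\mathrm{out}(I)$ as the two edges of block $I$. If $I$ has halves $I_1,I_2$, then
$$\mathrm{mid}(I)=\mathrm{in}(I_1),\qquad \mathrm{out}(I_1)=\mathrm{in}(I_2),\qquad \mathrm{out}(I_2)=\mathrm{out}(I).$$
Also $\mathrm{mid}(\{t\})=H^*_t$. Part (a) is immediate for $t=t'$. For $t<t'$ we build a path from $H^*_t$ to $H^*_{t'}$.

Two edges lead from $\mathrm{mid}(\{t\})$ to $\mathrm{out}(\{t\})$. This vector equals $\mathrm{in}(I)$, where $I$ is the right sibling of the largest block ending at $t$. If $t'\notin I$, cross to $\mathrm{out}(I)$ and repeat from the last round of $I$. The blocks grow strictly, so there are at most $L$ crossings.

Once $t'\in I$, move to $\mathrm{mid}(I)=\mathrm{in}(I_1)$, and cross $I_1$ if $t'\in I_2$. Continue downward in this way, using at most two edges per level. One last edge leads to $\mathrm{mid}(\{t'\})$.

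The path has at most $3L+3$ edges. They are distinct, and they belong to blocks starting in $[t,t']$. Thus $H^*_{t,j}$ is the sum of $H^*_{t',j}$ and at most $3L+3$ differences along these edges. The Cauchy–Schwarz inequality gives (a). □

### 5.2 Lemmas on detection

Fix a monitor with $\operatorname{err}_d\le\alpha$. Call a history ending in $s_t$ *lax for $j$* if $t+d_j\le T$ and, conditionally on this history,
$$\mathbb P_0\Big(\sum_{\tau=t}^{t+d_j-1}q_j(s_\tau)>\frac1{32}\Big)<\frac14 .$$

**Lemma 5** *Under $\mathbb P_0$, the probability of ever reaching a history that is lax for some $j$ is at most $2\alpha$.*

*Proof* Take a history that is lax for $j$. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of the next $d_j$ rounds with no switch and with an immediate switch to $\sigma_j$. Stop both processes just before the actions of the first round in which the running sum of $q_j(s_\tau)$ exceeds $1/32$.

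Consider the affinity $\sum\sqrt{\mathbb Q_0\mathbb Q_1}$ of the stopped laws. It equals the expectation of $\prod(1-q_j(s_\tau))$ over the completed rounds, when the opponent plays the normalized version of $\sqrt{\sigma_0\sigma_j}$. This product is always at least $1-1/32$. So the stopped laws have total variation distance at most $\sqrt{2/32}=1/4$.

The process is stopped with $\mathbb Q_0$-probability less than $1/4$. Therefore $\mathbb Q_0(A)-\mathbb Q_1(A)\le1/2$ for every event $A$. Taking $A$ to be the absence of an alarm up to the deadline gives
$$\mathbb Q_0(\text{alarm})+\mathbb Q_1(\text{no alarm})\ge\tfrac12.$$

Let the opponent switch at the first lax history, to an index for which it is lax. Averaging the last inequality over these histories gives $\alpha\ge\frac12\mathbb P_0(\text{a lax history is reached})$. □

We now choose the exposure problem. Put
$$\varepsilon_1=\frac\varepsilon5,\qquad \omega=\frac{4kT}{\varepsilon_1},\qquad \bar\mu=\frac T{\varepsilon_1},\qquad M=\big\lceil\sqrt{2\omega\bar\mu}\,\big\rceil,\qquad z=\frac{kT}{\varepsilon_1},$$
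and fix a price $\mu\in[0,\bar\mu]$.

- **Dynamics.** Use the MDP induced by $\sigma_0$, with an extra flag in the state. Together with any action, the agent may *quit*, which sets the flag permanently from the next round on. Play continues after quitting.
- **Costs.** The cost of a round is $-\omega$ times its expected reward. Setting the flag costs an additional $\omega\mu$.
- **Horizon.** Let $\bar T$ be the power of two with $T<\bar T\le2T$. Rounds $t\ge T$ have zero cost and leave the state unchanged.
- **Exposure.** Let $q_{t,j}=1$ if the flag is set or $t\ge T$, and $q_{t,j}(s)=q_j(s)$ otherwise.
- **Parameters.** Take $M_j=M$, $r_0=1$ and
$$\Gamma_{t,j}(x)=\min\{M,\ x+\gamma_j(1+x)\},\qquad \gamma_j=\frac{\beta}{792\,d_j}.$$

A plan becomes a monitor as follows. It raises an alarm at the end of round $t$ if one of these conditions holds:

1. it quits in that round;
2. $H_{t,j}=M$ for some $j$;
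3. $\sigma_0(b_t\mid s_t)=0$, or $\prod_{\tau=t_0}^t\sigma_j(b_\tau\mid s_\tau)/\sigma_0(b_\tau\mid s_\tau)\ge z$ for some $j$ and $t_0\le t$.

Let $G$ be the expected total charge of the plan, and define
$$y=\min\Big\{1,\ \mathbb P_0(\text{quit})+\frac G{M^2}\Big\},\qquad \lambda=\Big\lceil\frac{3168}{\beta}\ln\frac{z(1+M)}{\varepsilon_1}\Big\rceil .$$
Here $n=2|S|$ and $K=O(\log(kT/\varepsilon))$. By (1), $\lambda$ has the order stated in Theorem 1.

**Lemma 6** *For every plan, this monitor has $\operatorname{err}_{\lambda d}\le y+2\varepsilon_1$.*

*Proof* We first bound false alarms. By (3) and $0\le\bar H_t\le x_t$,
$$\|H_t\|^2\le g_t+\mathbb E_0\big[\|H_{t+1}\|^2\mid\mathcal F_t\big].$$
Hence $\|H_t\|^2\le\mathbb E_0[\sum_{\tau\ge t}g_\tau\mid\mathcal F_t]$. Applying this at the first round in which condition 2 holds shows that this condition has probability at most $G/M^2$.

Each product in condition 3 is a nonnegative supermartingale under $\mathbb P_0$. By Ville's inequality, condition 3 has probability at most $kT/z=\varepsilon_1$. So $\mathbb P_0(\text{alarm})\le y+\varepsilon_1$.

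We next bound misses. Condition on $\mathcal F_\nu$, with $J=j$, and put $w=\lambda d_j$. We may assume $\nu+w\le T$. Whenever $H_{\tau,j}<M$,
$$1+H_{\tau,j}=(1+\gamma_j)(1+\bar H_{\tau,j})\ge(1+\gamma_j)(1-q_{\tau,j})(1+x_{\tau,j}).$$
By (3), the process
$$(1+H_{\nu+i,j})\prod_{\tau=\nu}^{\nu+i-1}\Big[(1+\gamma_j)(1-q_{\tau,j})\,\mathbf 1\{H_{\tau,j}<M\}\Big],\qquad i\ge 0,$$
is therefore a supermartingale under $\mathbb P_0$. Let $\Pi=\prod_{\tau=\nu}^{\nu+w-1}(1-q_j(s_\tau))$. Let $A$ be the event that conditions 1 and 2 do not occur before round $\nu+w$. Then
$$\mathbb E_0[\Pi\,\mathbf 1_A]\le(1+M)(1+\gamma_j)^{-w}. \tag{9}$$

Let $\Lambda$ be the likelihood ratio of $\sigma_j$ to $\sigma_0$ over these $w$ rounds. The definition of $q_j$ gives $\mathbb E_0[\sqrt\Lambda/\Pi;\ \Pi>0]\le1$. Also $\Lambda=0$ almost surely under $\mathbb P_0$ when $\Pi=0$.

A miss implies $A$, implies $\Lambda<z$, and implies that all observed actions were possible under $\sigma_0$. By the Cauchy–Schwarz inequality and (9),
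$$\mathbb P_{\nu,j}(\text{miss})=\mathbb E_0[\Lambda\mathbf 1_{\rm miss}]\le z^{3/4}\,\mathbb E_0[\Lambda^{1/4}\mathbf 1_A]\le z^{3/4}(1+M)^{1/2}(1+\gamma_j)^{-w/2}.$$
This is at most $\varepsilon_1$, because $\ln(1+\gamma_j)\ge\gamma_j/2$ and $\gamma_jw\ge4\ln(z(1+M)/\varepsilon_1)$. □

### 5.3 Proof of Theorem 1

Let $\pi^*$ play as the competing monitor does, and quit at its first lax history. By Lemma 5,
$$C^*\le\omega(-R^*+2\alpha\mu).$$

From every history of $\pi^*$ at round $t$, switch $j$ is exposed during rounds $t,\dots,t+d_j$ with probability at least $1/132$. Exposure is certain if the history is lax for $j$, since the flag is then set by round $t+1$. It is also certain if $t+d_j>T$. In the remaining case its probability is at least $\frac14(1-e^{-1/32})\ge1/132$.

The vector $H_t^*$ is determined by that history and by randomness independent of $\pi^*$. Lemma 4(a) therefore gives
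$$\mathbb E(H^*_{t,j})^2\le132\sum_{\tau=t}^{t+d_j}\mathbb Ee_{\tau,j},$$
where terms beyond the horizon are zero. Summing over $t$,
$$\sum_t\mathbb E(H^*_{t,j})^2\le264\,d_j\sum_t\mathbb Ee_{t,j}.$$

Coordinate $j$ contributes at most $2\gamma_jH_j(1+H_j)\le\gamma_j(1+3H_j^2)$ to a charge. Since $3\cdot264\,d_j\gamma_j=\beta$,
$$\mathbb E\Big[\sum_tg_t^*-\beta\sum_{t,j}e_{t,j}\Big]\le k\bar T.$$
Lemma 4(b) now gives $\mathbb E[C+G/2]\le C^*+4kT$. We have $C=\omega(-R+\mu\,\mathbb P_0(\text{quit}))$ and $G/(2\omega)\ge\mu G/M^2$. Dividing by $\omega$ yields, for every $\mu\in[0,\bar\mu]$,
$$\mathbb E\big[R-\mu(y-2\alpha)\big]\ge R^*-\varepsilon_1. \tag{10}$$

It remains to choose the price. Let $m=\lceil\bar\mu/\varepsilon_1\rceil^2$ and $\mu_1=0$. For $i=1,\dots,m$, build a fresh plan with price $\mu_i$ and compute its values $R_i$ and $y_i$. Let $\mu_{i+1}$ be the projection of $\mu_i+\bar\mu\,m^{-1/2}(y_i-2\alpha)$ onto $[0,\bar\mu]$.

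Since $|y_i-2\alpha|\le1$, expanding $(\mu_{i+1}-\mu)^2$ and telescoping gives the usual bound [24]
$$\frac1m\sum_i(\mu-\mu_i)(y_i-2\alpha)\le\frac{\bar\mu}{\sqrt m}\le\varepsilon_1\qquad\text{for all }\mu\in[0,\bar\mu].$$

Output one of the $m$ monitors uniformly at random. Apply (10) to each iteration, conditionally on the earlier ones. The output then satisfies
$$\mathbb E[R]-\mu\big(\mathbb E[y]-2\alpha\big)\ge R^*-2\varepsilon_1\qquad\text{for all }\mu\in[0,\bar\mu].$$
Taking $\mu=0$ gives the bound on the reward. Taking $\mu=\bar\mu$ gives $\mathbb E[y]\le2\alpha+(T+2\varepsilon_1)/\bar\mu\le2\alpha+2\varepsilon_1$. By Lemma 6, the expected error is at most $2\alpha+4\varepsilon_1\le2\alpha+\varepsilon$. □

## 6 Other opponents and a lower bound

### 6.1 Strategies that were not listed

R-max# needs no list of future strategies. MSDE can also do without one, because it suffices to list one small perturbation for each state of interest.

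**Corollary 1** *Suppose that each $\sigma_j$ differs from $\sigma_0$ in a single state $u_j$, and let $h_j=q_j(u_j)\in(0,\frac12]$. Multiply $\lambda$ by $O(|\mathcal B|)$. Then Theorem 1 holds even if our monitor must meet deadline $j$ against every stationary strategy whose squared Hellinger distance from $\sigma_0$ at $u_j$ is at least $h_j$. The competing monitor still has to detect only $\sigma_1,\dots,\sigma_k$.*

*Proof* Put
$$m_j=\Big\lceil\frac2{h_j}\big(|\mathcal B|\ln(T+1)+\ln z\big)\Big\rceil,\qquad w_j=\Big\lceil\frac2{\gamma_j}\big(2h_jm_j+\ln(z(1+M))\big)\Big\rceil=O(|\mathcal B|\lambda d_j).$$
Replace alarm condition 3 by the following two conditions, for each $j$.

- (i) State $u_j$ is visited fewer than $m_j$ times in some $w_j$ consecutive rounds.
- (ii) The empirical distribution of the opponent's last $m_j$ actions at $u_j$ has squared Hellinger distance at least $h_j/4$ from $\sigma_0(\cdot\mid u_j)$.

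A window as in (i) has $\Pi\ge(1-h_j)^{m_j}\ge e^{-2h_jm_j}$. Inequality (9) holds for any window length. So a given window causes a false alarm of type (i), with conditions 1 and 2 absent, with probability at most $1/z$.

Relative entropy is at least twice the squared Hellinger distance. By the method of types [5], the empirical distribution of $m_j\le T$ independent draws is at squared distance $h_j/4$ or more from its source with probability at most
$$(m_j+1)^{|\mathcal B|}e^{-m_jh_j/2}\le1/z.$$
A stationary opponent's actions at successive visits to $u_j$ are such draws. A union bound shows that (i) and (ii) add at most $2kT/z=2\varepsilon_1$ to the false alarm probability.

After a switch, either (i) fires within $w_j$ rounds, or $m_j$ new actions are seen at $u_j$. In the second case, the same estimate and the triangle inequality for the Hellinger distance show that (ii) fires, except with probability $1/z$. So the error is at most $y+3\varepsilon_1$, and its expectation is at most $2\alpha+\varepsilon$. □

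### 6.2 Probabilistic switching opponents

The experiments in [15] include an opponent that switches with probability $\eta\in(0,1)$ before each round. Here no deadlines are given, and the agent must decide how often each switch is worth checking.

Let $\sigma_0$ be pure. The other strategies and the transitions may be stochastic. The first switch leads to $\sigma_j$ with probability $p_j$. The agent has two losses.

- In each round before the first switch it pays $c(s,a)\ge0$, for instance the optimality gap of its action against $\sigma_0$. The expected total is its *exploration loss* $\mathrm{Ex}$.
- After that switch it pays $\ell_j\ge0$ per round, up to and including the first round in which the opponent's action contradicts $\sigma_0$. These payments also stop if the opponent switches again or the game ends. The expected total is its *delay loss* $\mathrm{De}$.

**Theorem 2** *MSDE computes in polynomial time a random policy such that, for every history-dependent policy $\pi^*$,*
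$$\mathbb E[\mathrm{Ex}+\mathrm{De}]\le\mathrm{Ex}(\pi^*)+O(\log^3T\,\log|S|)\cdot\mathrm{De}(\pi^*).$$

*Proof* Assume $\sum_jp_j\ell_j>0$, since otherwise the problem is an ordinary MDP. Use the MDP induced by $\sigma_0$ with costs $c_t=(1-\eta)^{t+1}c$, padded with zero-cost rounds as before. Write $\sigma_0(s)$ for the pure action at $s$. Let
$$q_{t,j}(s)=1-(1-\eta)\,\sigma_j(\sigma_0(s)\mid s)\quad(t<T-1),\qquad q_{t,j}=1\quad(t\ge T-1).$$

Let $W_{t,j}$ be the number of rounds from $t$ up to and including the next exposure of $j$. Put $\theta_{t,j}=\sqrt{2\eta(1-\eta)^tp_j\ell_j}$. Until it is contradicted, $\sigma_0$ describes the play exactly. Hence every policy satisfies
$$\mathrm{Ex}=\mathbb E_0\sum_tc_t,\qquad \mathrm{De}=\tfrac12\sum_{t<T}\sum_j\theta_{t,j}^2\,\mathbb E_0W_{t,j}.$$

Take $M_j=T\theta_{0,j}$ and $r_0^2=\sum_j\theta_{0,j}^2/(2\bar T)$. Then $K=O(\log T)$, and $\bar Tr_0^2\le\mathrm{De}(\pi^*)$ because $W_{0,j}\ge1$. For $t<T$ let
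$$\Gamma_{t,j}(x)=\min\big\{M_j,\ \theta_{t,j}+x/\sqrt{1-\eta}\,\big\},$$
and let $\Gamma_{t,j}$ be the identity for $t\ge T$.

By backward induction, every urgency computed for a round $t<T$ has the form $H_j=\theta_{t,j}F$ with $1\le F\le\min\{T-t,1/\eta\}$. In particular, the cap has no effect. Along the plan's own trajectory, (3) gives $F=\mathbb E_0[W_{t,j}\mid\mathcal F_t]$. The charge in coordinate $j$ is
$$\theta_{t,j}^2\big(2F-1+\eta(F-1)^2\big)\in\big[\theta_{t,j}^2F,\ 3\theta_{t,j}^2F\big].$$
It follows that $G\ge2\,\mathrm{De}$, and that $g_t^*\le3\sum_j\theta_{t,j}H^*_{t,j}$ for $t<T$. Later charges are zero.

Fix $j$. Along the trajectory of $\pi^*$, cut the rounds $0,\dots,T-1$ after each exposure of $j$. For a resulting interval $U$, put $\Theta=\sum_{t\in U}\theta_{t,j}$ and $e=\sum_{t\in U}e_{t,j}$. Lemma 4(a) gives $H^*_{t,j}\le\sqrt e$ for all $t\in U$. Since $\theta_{t,j}$ is nonincreasing in $t$,
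$$3\sum_{t\in U}\theta_{t,j}H^*_{t,j}-\beta e\le3\Theta\sqrt e-\beta e\le\frac{9\Theta^2}{4\beta}\le\frac9{2\beta}\sum_{t\in U}\theta_{t,j}^2W_{t,j}.$$
Sum over $U$ and $j$ and apply Lemma 4(b). This gives
$$\mathbb E[\mathrm{Ex}+\mathrm{De}]\le\mathrm{Ex}(\pi^*)+(1+9/\beta)\,\mathrm{De}(\pi^*),$$
and $1/\beta=O(\log^3T\log|S|)$ by (1). □

### 6.3 A polylogarithmic factor is necessary

The group Steiner tree problem asks for a shortest tree that contains a given root and meets each of $k$ given sets of vertices. Halperin and Krauthgamer [13] proved that, for every fixed $c>0$, it has no polynomial-time $\log^{2-c}N$-approximation on inputs of size $N$, unless NP has quasi-polynomial Las Vegas algorithms.

**Proposition 1** *Suppose that a polynomial-time algorithm outputs efficiently executable monitors satisfying Theorem 1, with some polylogarithmic factor $\lambda$. Then group Steiner tree has a randomized polynomial-time $O(\lambda)$-approximation.*

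*Proof* By the usual rounding and subdivision, which loses a constant factor, assume that all edges have unit length. Guess the optimal number of edges $m\ge1$.

Let the states be the vertices and let the agent move along edges, starting at the root. All rewards are zero. Strategy $\sigma_0$ always plays $0$. Strategy $\sigma_j$ plays $1$ on group $j$ and $0$ elsewhere. Walking repeatedly around an optimal tree gives a monitor with error $0$ at deadlines $d_j=2m$.

Run the algorithm with $\alpha=0$, $\varepsilon=1/(4k)$ and a polynomial horizon $T\ge2\lambda m$. Simulate its output against $\sigma_0$. A switch to $\sigma_j$ at round $0$ changes nothing until group $j$ is visited. So the probability of avoiding group $j$ for the first $2\lambda m$ rounds is at most the expected error, which is at most $1/(4k)$. With probability at least $3/4$, the walk meets every group within $2\lambda m$ steps. □

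Under the randomized form of the assumption in [13], the factor in Theorem 1 therefore cannot be reduced to $\log^{2-c}(kT|S|/\varepsilon)$. This holds even for pure strategies, deterministic transitions and equal deadlines.

## 7 Conclusions and future work

The best trade-off between reward and detection delay can be approximated in polynomial time, in every finite game and for all deadlines at once. The approximation is paid for in delay and in a factor of two in the error probability, while the reward is preserved up to $\varepsilon$. The agent does not need to remember when each state was last checked. Random bonuses at each time scale, shaped by the plan's own future waiting times, are enough.

The results have limits. We assume that the current opponent model is known, and we treat the detection of one switch, leaving the subsequent relearning to another algorithm. The constants are large, and we have not run experiments. Our upper bound has five logarithmic factors, while the lower bound has nearly two. It remains open to close this gap, to approximate the total regret over a sequence of switches, and to handle new strategies that depend on attributes missing from the state.

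## References

1. Alamdari, S., Fata, E., & Smith, S. L. (2014). Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations. *International Journal of Robotics Research*, 33(1).
2. Banerjee, T., Liu, M., & How, J. P. (2016). Quickest change detection approach to optimal control in Markov decision processes with model changes. arXiv:1609.06757.
3. Chekuri, C., & Pál, M. (2005). A recursive greedy algorithm for walks in directed graphs. In *FOCS*.
4. Choi, S. P. M., Yeung, D. Y., & Zhang, N. L. (1999). An environment model for nonstationary reinforcement learning. In *NIPS*.
5. Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.), Chapter 11. Wiley.
6. Dahlin, N., Bose, S., & Veeravalli, V. V. (2022). Controlling a Markov decision process with an abrupt change in the transition kernel. arXiv:2210.04098.
7. Datar, M., Immorlica, N., Indyk, P., & Mirrokni, V. S. (2004). Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*.
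8. Eberhard, O., Hollenstein, J., Pinneri, C., & Martius, G. (2023). Pink noise is all you need: Colored noise exploration in deep reinforcement learning. In *ICLR*.
9. Gaudillière, A., & Landim, C. (2014). A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields*, 158.
10. Gerogiannis, A., Huang, Y.-H., & Veeravalli, V. V. (2026). DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684.
11. *Group Steiner tree and directed submodular orienteering* (2026). arXiv:2612.31745.
12. Guha, S., Munagala, K., & Shi, P. (2010). Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1).
13. Halperin, E., & Krauthgamer, R. (2003). Polylogarithmic inapproximability. In *STOC*.
14. Haslegrave, J., Sauerwald, T., & Sylvester, J. (2020). Time dependent biased random walks. arXiv:2006.02475.
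15. Hernandez-Leal, P., Zhan, Y., Taylor, M. E., Sucar, L. E., & Munoz de Cote, E. (2016). An exploration strategy for non-stationary opponents. *Autonomous Agents and Multi-Agent Systems*. doi:10.1007/s10458-016-9347-3.
16. Ho, H.-M., & Ouaknine, J. (2015). The cyclic-routing UAV problem is PSPACE-complete. In *FoSSaCS*.
17. Jacod, J., & Shiryaev, A. N. (2003). *Limit theorems for stochastic processes* (2nd ed.). Springer.
18. Lorden, G. (1971). Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 42(6).
19. Osband, I., Van Roy, B., & Wen, Z. (2016). Generalization and exploration via randomized value functions. In *ICML*.
20. Page, E. S. (1954). Continuous inspection schemes. *Biometrika*, 41.
21. Prajapat, M., Mutný, M., Zeilinger, M. N., & Krause, A. (2024). Submodular reinforcement learning. In *ICLR*.
22. Rohwedder, L., & Zenklusen, R. (2026). Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.
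23. Wei, C.-Y., & Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*. arXiv:2102.05406.
24. Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
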